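# Decision Variance and the Geometry of Actions in Risk-Averse Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a per-round mean-variance measure, a learner pays for suboptimal decisions and for the variance of its decisions. We determine how the resulting minimax regret depends on the action set, for every compact set of actions in $\mathbb R^m$ with linear rewards. Only two exponents occur. The minimax regret is $\Theta(T^{3/4})$ if the action set omits part of an edge of its convex hull along which the mean outcome varies. Otherwise it is $\Theta(T^{2/3})$, however far the set is from convex. The result holds under both full information and bandit feedback, except for a factor $(\log T)^{1/3}$ in one bandit case with vector outcomes. For instance, splitting each round between two actions gives the same order of regret as allowing all portfolios. The main tool is a randomized near-optimal solution of a linear program that stays on the vertices and edges of an arbitrary convex body and is Lipschitz in mean square.

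**Keywords:** Online Learning · Linear Bandit · Full Information · Risk Averse · Decision Variance

## 1 Introduction

### 1.1 Risk-Neutral Online Learning with Linear Actions

At each time $t$, a learner selects $\pi_t$ from a compact set $\mathcal A\subset\mathbb R^m$ and earns $\pi_t\cdot X_t$, where the $X_t$ are i.i.d. with unknown mean. Under full information it then observes $X_t$. Under bandit feedback it observes only its own reward. The model covers $K$ atomic actions, portfolios, routing and principal component analysis.

For a risk-neutral learner, regret of order $\sqrt T$ up to logarithms is attainable on every such set [1]. Mixtures of actions have no particular value, since a linear function is maximized at an extreme point.

### 1.2 Risk-Averse Online Learning and Main Results

Vakili, Boukouvalas and Zhao [2] charge each round the mean-variance of its reward. For $K$ atomic actions with means $\mu_k$ and mean-variance gaps $\Gamma_k$, their Lemma 2 writes the regret as

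$$\sum_{t=1}^T\mathbb E[\Gamma_{\pi_t}]+\sum_{t=1}^T\operatorname{Var}(\mu_{\pi_t}).\tag{1}$$

The second sum is the *decision variance*. They distinguish their atomic actions from the divisible actions of Warmuth and Kuzmin [3]. This raises the question studied here: which property of an action set makes robust decisions expensive?

We show that the answer lies in the edges of the convex hull (Theorem 1).

- If an edge along which the mean outcome varies is not contained in $\mathcal A$, the minimax regret is $\Theta(T^{3/4})$.
- Otherwise it is $\Theta(T^{2/3})$. In the bandit setting, our upper bound has an extra factor $(\log T)^{1/3}$ for some sets. This factor never appears for scalar outcomes as in (1).

The main work is the second case. On a convex set, regularization makes the decision a Lipschitz function of the estimated mean. On a nonconvex set there may be no continuous near-optimal rule at all. For example, if $\mathcal A$ is a circle, such a rule would map the disc to the circle with winding number one on the boundary. We construct random rules that are near-optimal in expectation and Lipschitz in mean square. We then replace their randomness by a fixed schedule over time, so that it adds nothing to the decision variance.

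Our bounds also show that the $\Omega(T)$ worst-case lower bound in [2, Theorem 1] fails on the class of distributions used in its proof. Section 4.2 locates the error.

### 1.3 Related Work

Mean-variance bandits were studied in [4, 5] under the empirical variance of the realized rewards. That criterion penalizes fluctuation over time, whereas (1) penalizes fluctuation across runs.

Two lines of work are closest to ours. For $K$ arms, Chen and Lu [6] and Wang, Ye and Zhong [7] show that the optimal product of regret and the standard deviation of the pull counts has order $T^{3/2}$. For smooth convex stochastic optimization, Ahn et al. [8] show that the squared deviation between the $\varepsilon$-optimal outputs of two runs has optimal order $1/(T\varepsilon^2)$. These are counterparts of our two rates for finite and for convex sets, and our lower bounds rest on similar sensitivity arguments. Our contribution is the classification of all compact sets and the policies that attain it. Replicable learning [9, 10] also compares two runs, but lets them share a random seed.

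We borrow several devices. In a two-player problem with three arms, Bubeck and Budzinski [11] obtain a $T^{3/4}$ balance from random thresholds, avoid a topological obstruction with a random cut, and derandomize the cut by moving it over time. All three ideas have analogues here. Perturbed objectives and shifted grids are from Kalai and Vempala [12], and randomly shifted distances are from Miller, Peng and Xu [13]. Our edge paths are the parametric paths of Gass and Saaty [14]; see [15] for paths in general convex bodies. Fixing a sample of seeds follows Newman [16].

## 2 Problem Formulation and Preliminaries

Let $\mathbb U$ be the Euclidean unit ball of $\mathbb R^m$, let $\mathcal A\subseteq\mathbb U$ be compact, and let $P=\operatorname{conv}\mathcal A$. The vectors $X_t$ are i.i.d. with mean $\theta\in\mathbb U$, and $\mathbb Ee^{w\cdot(X_t-\theta)}\le e^{|w|^2/2}$ for all $w$. The gap of $x\in P$ is

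$$\Gamma_\theta(x)=\max_{a\in\mathcal A}\theta\cdot a-\theta\cdot x\in[0,2].$$

The mean outcome of action $a$ is $Ba$, where $B:\mathbb R^m\to\mathbb R^q$ is linear, has norm at most $1$, and is not constant on $\mathcal A$. A policy knows $\mathcal A$, $B$ and $T\ge2$, and may randomize. Its regret is $R_\pi(T)=G_\pi(T)+V_\pi(T)$, where

$$G_\pi(T)=\sum_{t=1}^T\mathbb E\,\Gamma_\theta(\pi_t),\qquad V_\pi(T)=\sum_{t=1}^T\mathbb E\,|B\pi_t-\mathbb EB\pi_t|^2 .$$

Let $R^*(T)$ be the infimum over policies of the supremum of $R_\pi(T)$ over distributions.

Up to scaling, (1) is the case $\mathcal A=\{e_1,\dots,e_K\}$, $\theta_k=-\mathrm{MV}_k$ and $Ba=\sum_k a_k\mu_k$. Suppose instead that a round can be split in proportions $a_k$, giving a reward with mean $\sum_ka_k\mu_k$ and variance $\sum_ka_k\sigma_k^2$. By the law of total variance, the excess mean-variance is again $G_\pi+V_\pi$. The choice $B=I$ charges the full variance of the decision. A policy designed for $B=I$ therefore serves every $B$, even an unknown one.

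**Faces.** We count $P$ as an exposed face of itself. An *edge* is a face of dimension one. Call $(\mathcal A,B)$ **$j$-complete** if $\mathcal A$ contains every face of $P$ of dimension at most $j$ on which $B$ is injective. Every pair is $0$-complete, since $\mathcal A$ contains the extreme points of $P$.

**Theorem 1.**

(a) *If $(\mathcal A,B)$ is not $1$-complete, then $R^*(T)=\Theta(T^{3/4})$ under both feedback models.*

(b) *If $(\mathcal A,B)$ is $1$-complete, then $R^*(T)=\Theta(T^{2/3})$ under full information. Under bandit feedback, $R^*(T)$ is $\Omega(T^{2/3})$ and $O(T^{2/3}\log^{1/3}T)$, and it is $\Theta(T^{2/3})$ if the pair is $2$-complete.*

*The constants in the upper bounds depend only on $m$.*

If $B$ has rank one, it is injective on no two-dimensional face. In that case $1$-complete implies $2$-complete, and all the rates are exact.

Theorem 1 follows from Theorems 2–4. We use two geometric facts.

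**Lemma 1.**

(a) *If $(\mathcal A,B)$ is $j$-complete, every point $x$ in a face of dimension at most $j$ is the mean of a random $a\in\mathcal A$ with $Ba=Bx$.*

(b) *If $(\mathcal A,B)$ is not $1$-complete, some exposed edge on which $B$ is injective is not contained in $\mathcal A$.*

*Proof.* See Appendix A.

Outside Section 3, $C$ and $c$ denote positive constants that depend only on $m$ and may change from line to line.

## 3 Lower Bounds

It suffices to treat full information with $X_t\sim\mathcal N(\theta,I)$. Fix a policy, and let $\bar G$ and $\bar V$ be the suprema of $G_\pi(T)$ and $V_\pi(T)$ over $\theta\in\mathbb U$. Note that $\bar G>0$, since no first action is optimal for all $\theta$.

**Theorem 2.** *There is $c=c(\mathcal A,B)>0$ such that, whenever $\bar G\le cT$:*

(i) $\bar G^2\,\bar V\ge cT^2$;

(ii) *if $(\mathcal A,B)$ is not $1$-complete, then $\bar G(\bar G+\bar V)\ge cT^{3/2}$.*

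The worst-case regret is at least $\max(\bar G,\bar V)$, so this gives the lower bounds in Theorem 1.

*Proof.* We use families $\theta_s=\theta_0+sw$, where $w=B^\top\nu$ and $|\nu|=1$. Then $|w|\le1$ and $\sum_t\operatorname{Var}_s(w\cdot\pi_t)\le\bar V$. For any bounded statistic $Y$, the Cramér–Rao inequality gives

$$\Big(\frac{d}{ds}\mathbb E_sY\Big)^2\le T\operatorname{Var}_sY.\tag{2}$$

(i) Take $\theta_0=0$, and choose $\nu$ so that $D=\max_{\mathcal A}w\cdot a-\min_{\mathcal A}w\cdot a>0$. Let $\varepsilon=4\bar G/(DT)$, which is at most $1$ for small $c$, and let $M_t(s)=\mathbb E_s[w\cdot\pi_t]$. The gap bounds at $s=\pm\varepsilon$ imply

$$\sum_t\big(M_t(\varepsilon)-M_t(-\varepsilon)\big)\ge TD-2\bar G/\varepsilon=TD/2 .$$

By Cauchy–Schwarz and (2),

$$(TD/2)^2\le2\varepsilon T\sum_t\int_{-\varepsilon}^{\varepsilon}M_t'(s)^2\,ds\le4\varepsilon^2T^2\bar V .$$

Hence $\bar G^2\bar V\ge D^4T^2/256$.

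(ii) Let $[a^-,a^+]$ be the edge from Lemma 1(b), exposed by $\theta_0$ with $|\theta_0|\le1/2$. Choose $\nu$ so that $w\cdot a^-<w\cdot a^+$. Take a point $x\notin\mathcal A$ on the edge and put $z=w\cdot x$. By compactness there is $\rho\in(0,1]$ such that

$$a\in\mathcal A,\quad\Gamma_{\theta_0}(a)\le\rho\quad\Longrightarrow\quad|w\cdot a-z|\ge\rho.\tag{3}$$

Let $\varepsilon=4\bar G/(\rho T)$, which is at most $\rho/4$ for small $c$. Let $p_t(s)=\Pr_s[w\cdot\pi_t>z]$.

Under $\theta_\varepsilon$, an action with $w\cdot a\le z$ is worse than $a^+$ by at least $\varepsilon\rho$. Under $\theta_{-\varepsilon}$, an action with $w\cdot a>z$ is worse than $a^-$ by at least $\varepsilon\rho$. So the increments $\Delta_t=p_t(\varepsilon)-p_t(-\varepsilon)$ satisfy $\sum_t\Delta_t\ge T-2\bar G/(\varepsilon\rho)=T/2$. Using (2) and $\sqrt{p(1-p)}\ge\min(p,1-p)$,

$$\sum_t\int_{-\varepsilon}^{\varepsilon}p_t(1-p_t)\,ds\ge\frac1{\sqrt T}\sum_t\int_{-\varepsilon}^{\varepsilon}\sqrt{p_t(1-p_t)}\,|p_t'|\,ds\ge\frac{\sum_t\Delta_t^2}{4\sqrt T}\ge\frac{\sqrt T}{16}.$$

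Now $p_t(1-p_t)$ is the probability that $w\cdot\pi_t>z\ge w\cdot\pi_t'$, where $\pi_t'$ is an independent copy of $\pi_t$. On this event, (3) gives either $w\cdot(\pi_t-\pi_t')\ge\rho$ or $\Gamma_{\theta_s}(\pi_t)\ge\rho-2\varepsilon\ge\rho/2$. Therefore

$$p_t(1-p_t)\le\frac{2\operatorname{Var}_s(w\cdot\pi_t)}{\rho^2}+\frac{2\,\mathbb E_s\Gamma_{\theta_s}(\pi_t)}{\rho}.$$

Summing and integrating gives $\sqrt T/16\le4\varepsilon(\bar G+\bar V)/\rho^2$. That is, $\bar G(\bar G+\bar V)\ge\rho^3T^{3/2}/256$. ∎

## 4 Risk-Averse Policies

Our policies solve perturbed linear programs with a few penalty terms. The penalty is

$$\chi(s)=\max_{0\le w\le1}\,(ws-w^2/2).$$

It is convex, nonnegative and continuously differentiable. It vanishes for $s\le0$, and $\chi(s)\ge s-\frac12$ with equality for $s\ge1$.

**Lemma 2.** *Let $\ell_0,\dots,\ell_N$ be affine functions and let $v$ be uniform on $[-1,1]^m$. For each $y\in\mathbb R^N$, the function*

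$$\ell_0(x)+v\cdot x-\sum_{i=1}^N\chi\big(y_i+\ell_i(x)\big)\tag{4}$$

*almost surely has a unique maximizer $x(y,v)$ on $P$. Moreover:*

(a) $\mathbb E|x(y,v)-x(y',v)|^2\le m|y-y'|^2$.

(b) *If all but $j$ of the penalty terms are affine on $P$, then $x(y,v)$ lies in a face of dimension at most $j$.*

(c) *$x(y,v)$ also maximizes $\ell_0(x)+v\cdot x-\sum_iw_i\ell_i(x)$ on $P$, where $w_i=\chi'(y_i+\ell_i(x(y,v)))\in[0,1]$.*

*Proof.* See Appendix B.

Part (a) controls all coordinates of the maximizer, even when the objective is curved in only one direction. This is what makes stability compatible with staying on an edge.

Fix a $1/T$-net $\mathcal Q$ of $\mathbb U$ with $0\in\mathcal Q$ and $|\mathcal Q|\le(3T)^m$. Given an accuracy $\varepsilon\in(0,1]$, define, for $\theta\in\mathbb U$ and affine $f$ on $P$,

$$g_\theta=1+\Gamma_\theta/\varepsilon,\qquad\|f\|_\theta=\max_P|f|/g_\theta .$$

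A *selector* is a random map $a:\mathcal Q\to\mathcal A$. We seek selectors such that, for a modulus $\Delta$ and all $\theta,\theta'\in\mathcal Q$:

- **(S1)** $\mathbb E\,\Gamma_\theta(a(\theta))\le C\varepsilon$.
- **(S2)** $\mathbb E|Ba(\theta)-Ba(\theta')|^2\le C\Delta(\theta,\theta')$.
- **(S3)** $\mathbb E f(a(\theta))^2\ge c\|f\|_\theta^2$ for every affine $f$.

Property (S3) provides exploration and is needed only under bandit feedback.

**Lemma 3.** *Suppose a selector satisfies (S1) and (S2). Let $u\le2T$ and $u\varepsilon^2\ge C_0\log T$, with $C_0=C_0(m)$ large enough. Then there are deterministic maps $a_1,\dots,a_u:\mathcal Q\to\mathcal A$ such that, for all $\theta,\theta'\in\mathcal Q$,*

$$\sum_s\Gamma_\theta(a_s(\theta))\le Cu\varepsilon,\qquad\sum_s|Ba_s(\theta)-Ba_s(\theta')|^2\le C\big(u\Delta(\theta,\theta')+\log T\big).$$

*If (S3) holds, we may also require $\sum_sf(a_s(\theta))^2\ge cu\|f\|_\theta^2$ for all affine $f$ and all $\theta\in\mathcal Q$.*

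*Proof.* See Appendix B.

**The Scheduled Selection (SS) policy.** The parameter is an integer $\Lambda$ with $C_0\log T\le\Lambda\le T$. Step $n=0,1,\dots$ has length $u_n=2^n\Lambda$ and accuracy $\varepsilon_n=2^{-n/2}$, so that $u_n\varepsilon_n^2=\Lambda$. Maps $a_{n,1},\dots,a_{n,u_n}$ from Lemma 3 are fixed as part of the policy, which is deterministic. Set $\hat\theta_0=0$ and repeat the following until time $T$.

1. Play $a_{n,1}(\hat\theta_n),\dots,a_{n,u_n}(\hat\theta_n)$ in order.
2. Compute an estimate $\tilde\theta\in\mathbb U$ from the observations of this step.
3. Let $\hat\theta_{n+1}$ be a point of $\mathcal Q$ nearest to $\tilde\theta$.

There are $O(\log T)$ steps, and they satisfy

$$u_n\le2T,\qquad\sum_nu_n\le4T,\qquad\sum_nu_n\varepsilon_n\le C\sqrt{\Lambda T},\qquad\frac1{T\varepsilon_n}\le\frac1{\sqrt\Lambda}.\tag{5}$$

### 4.1 The Bandit Setting

A bandit learner can afford to estimate large gaps only to small *relative* error. We therefore ask for stability in the pseudometric

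$$d(\theta,\theta')=\max_P|\log g_\theta-\log g_{\theta'}|,$$

which is at most $2|\theta-\theta'|/\varepsilon$. Let

$$\omega_0(d)=d,\qquad\omega_1(d)=d^2\log(e+1/d),\qquad\omega_2(d)=d^2,$$

with $\omega_1(0)=0$.

**Lemma 4.** *Let $j\in\{0,1,2\}$ and let $(\mathcal A,B)$ be $j$-complete. Then there is a selector satisfying (S1)–(S3) with $\Delta=\omega_j(d)$.*

**Theorem 3.** *Under the assumptions of Lemma 4, run SS with these selectors and with least squares over $\mathbb U$ as the estimator. Under bandit feedback,*

$$G_\pi(T)\le C\sqrt{\Lambda T},\qquad V_\pi(T)\le C\big(T\,\omega_j(\Lambda^{-1/2})+\log^2T\big).$$

*Proofs.* See Appendix C.

For $j=0,1,2$, take $\Lambda$ of order $T^{1/2}$, $T^{1/3}\log^{2/3}T$ and $T^{1/3}$, respectively. The regret is then $O(T^{3/4})$, $O(T^{2/3}\log^{1/3}T)$ and $O(T^{2/3})$.

### 4.2 The Full Information Setting

The logarithm in $\omega_1$ comes from discontinuities of codimension two, like the one at the centre of the disc in Section 1.2. A second construction removes them. Near the boundary of a grid cell, the decision retreats along edges to the action of a coarser cell.

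**Lemma 5.** *If $(\mathcal A,B)$ is $1$-complete, there is a selector satisfying (S1) and (S2) with $\Delta(\theta,\theta')=|\theta-\theta'|^2/\varepsilon^2$.*

**Theorem 4.** *Run SS with any estimator satisfying $\mathbb E|\tilde\theta-\theta|^2\le C/u_n$ at step $n$, such as the sample mean projected onto $\mathbb U$. Then $G_\pi(T)\le C\sqrt{\Lambda T}$ with either of the following selectors.*

(i) *For a $1$-complete pair, the selector of Lemma 5 gives $V_\pi(T)\le C(T/\Lambda+\log^2T)$.*

(ii) *For any pair, the selector of Lemma 4 with $j=0$ gives $V_\pi(T)\le CT/\sqrt\Lambda$.*

*Proofs.* See Appendix D.

Taking $\Lambda$ of order $T^{1/3}$ in (i) completes the proof of Theorem 1. Part (i) also attains the tradeoff of Theorem 2(i) for all $C_0\log T\le\Lambda\le T/\log^2T$.

Theorem 4 uses the distribution only through the error of the estimator. It therefore applies to the full information model of [2], with $B=I$ and rescaled sample mean-variances as estimates. For fixed $K$, part (ii) gives regret $O(T^{3/4})$ on any class with uniformly bounded fourth moments. This covers the instances used to prove the $\Omega(T)$ bound in [2, Theorem 1]. In that proof, a set $S_0$ of flipped rounds is chosen for a given distribution. Their Lemma 3, applied to the flipped policy, may then return a different distribution, for which $S_0$ lacks the required property.

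## 5 Examples

**Splitting a round.** Let $\mathcal A$ be the probability vectors on $K$ actions with at most $s$ nonzero entries. For $s=1$ the exponent is $3/4$. For every $s\ge2$ it is $2/3$, so two actions per round capture the whole gain in the exponent.

In the remaining examples $B=I$.

**Combinatorial actions.** The vertices of any polytope give exponent $3/4$. Allowing mixtures of two adjacent vertices lowers it to $2/3$. Deleting a short open piece of a single edge restores $3/4$.

**Principal components.** Let $\mathcal A=\{xx^\top:|x|=1\}$, with $x$ of dimension at least two. A linear function has either one maximizer in $\mathcal A$ or infinitely many. Since $\mathcal A$ lies on a sphere, infinitely many maximizers cannot be collinear. Thus $P$ has no exposed edge, and the pair is $1$-complete by Lemma 1(b). The exponent is $2/3$, with no mixing and no eigengap assumption.

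**Connectedness is not the criterion.** A half circle has exponent $3/4$. A circle together with its centre has exponent $2/3$.

## 6 Conclusion

With linear rewards and outcomes, decision variance leads to exactly two minimax exponents, and the edges of the convex hull decide between them. We have not determined whether the factor $(\log T)^{1/3}$ can be removed under bandit feedback for pairs that are $1$-complete but not $2$-complete. We have also not optimized the dependence on $m$ or the computational cost.

## Appendix A

*Proof of Lemma 1.* (a) Let $F\ni x$ be a face of dimension at most $j$, and let $Q=\{x'\in F:Bx'=Bx\}$. Then $x$ is a convex combination of at most $m+1$ extreme points of $Q$.

Let $a$ be such a point, and let $F_a\subseteq F$ be the face of $P$ with $a$ in its relative interior. If $B$ were not injective on $F_a$, then $a$ would be the midpoint of a nontrivial segment in $Q$. So $B$ is injective on $F_a$, and $a\in\mathcal A$.

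The set of all representations by $m+1$ actions with a common image under $B$ is compact. Hence one can be chosen measurably in $x$, for example the lexicographically smallest.

(b) We use Asplund's theorem [17]: in a compact convex subset of $\mathbb R^m$, every point of a face of dimension at most $k$ is a limit of points of exposed faces of dimension at most $k$.

Let $E$ be an edge on which $B$ is injective, and let $x\in E\setminus\mathcal A$. Take $x_n\to x$ in exposed faces of dimension at most one. For large $n$ we have $x_n\notin\mathcal A$, so these faces are edges $[a_n,b_n]$ with endpoints in $\mathcal A$. Along a subsequence, the endpoints converge to $a,b\in\mathcal A$, and $x$ lies strictly between $a$ and $b$. Since $E$ is a face, $a,b\in E$, so $Ba\ne Bb$. Thus $Ba_n\ne Bb_n$ for some large $n$. ∎

## Appendix B

*Proof of Lemma 2.* Let $\Phi(y,v)$ be $|y|^2/2$ plus the maximum of (4) over $P$. By the definition of $\chi$ and the minimax theorem,

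$$\Phi(y,v)=\min_{w\in[0,1]^N}\Big\{\tfrac12|w-y|^2+\max_{x\in P}\Big[\ell_0(x)+v\cdot x-\sum_iw_i\ell_i(x)\Big]\Big\}.$$

The expression in braces is jointly convex in $(w,y,v)$, so $\Phi$ is jointly convex. Also, $\Phi-|y|^2/2$ is concave in $y$, being a minimum of affine functions, and $\Phi$ is $1$-Lipschitz in $v$.

Every maximizer of (4) is a subgradient of $\Phi(y,\cdot)$ at $v$. For almost every $v$, the maximizer is therefore unique and equals $\nabla_v\Phi(y,v)$.

(a) Let $\Psi$ be a mollification of $\Phi$. It inherits the three properties above. Put $h=y'-y$, and let $\partial_h$ denote the derivative in $y$ along $h$. The Hessian of $\Psi$ is positive semidefinite, so

$$(\partial_h\partial_{v_k}\Psi)^2\le\partial_h^2\Psi\cdot\partial_{v_k}^2\Psi\le|h|^2\,\partial_{v_k}^2\Psi .$$

Since $|\partial_{v_k}\Psi|\le1$, integration over $v_k\in[-1,1]$ gives $\mathbb E\,\partial_{v_k}^2\Psi\le1$ at every $y$. Integrate along the segment from $y$ to $y'$, apply Cauchy–Schwarz and sum over $k$:

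$$\mathbb E|\nabla_v\Psi(y',v)-\nabla_v\Psi(y,v)|^2\le m|h|^2 .$$

When convex functions converge pointwise, their gradients converge wherever the limit is differentiable. Removing the mollification and using bounded convergence proves (a).

(b) Suppose the maximizer is in the relative interior of a face of dimension greater than $j$. Some direction in that face leaves the $j$ exceptional functions $\ell_i$ constant. Then (4) is affine on a segment centred at the maximizer, contradicting uniqueness.

(c) This is the first-order optimality condition. ∎

*Proof of Lemma 3.* Draw $u$ independent copies of the selector. Independent variables $Y_s\in[0,4]$ satisfy

$$\Pr\Big[\sum_sY_s>2\sum_s\mathbb EY_s+4\lambda\Big]\le e^{-\lambda}.$$

Take $\lambda=C\log T$ and a union bound over $\mathcal Q$ and $\mathcal Q^2$. Since $\log T\le u\varepsilon$, the first two conclusions hold with probability at least $3/4$.

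For the third, let $c$ be the constant in (S3). If $\|f\|_\theta=1$, then $|f|\le3/\varepsilon$ on $P$. The multiplicative Chernoff bound gives

$$\Pr\Big[\sum_sf(a_s(\theta))^2<cu/2\Big]\le e^{-cu\varepsilon^2/72}.$$

Apply this to each $\theta\in\mathcal Q$ and each $f$ in a net of the unit sphere of $\|\cdot\|_\theta$ with radius $\varepsilon\sqrt{c/2}/6$. There are at most $T^C$ such pairs, so for large $C_0$ all these bounds hold with probability at least $3/4$.

The root mean square of $f(a_s(\theta))$ over $s$ is a seminorm in $f$, bounded by $3\|f\|_\theta/\varepsilon$. It is therefore at least $\sqrt{c/2}/2$ on the whole unit sphere. Fix an outcome for which all the conclusions hold. ∎

## Appendix C

*Proof of Lemma 4.*

**Centres and scores.** Let $\theta_1,\theta_2,\dots$ be a maximal subset of $\mathcal Q$ with pairwise distances $d>1$, and write $g_i=g_{\theta_i}$. Every $\theta\in\mathcal Q$ is within distance $1$ of a centre.

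Distinct centres within distance $3$ of $\theta$ satisfy $\|g_i\|_\theta\le e^3$ and $\|g_i-g_k\|_\theta\ge e^{-3}(e-1)$. The affine functions on $P$ have dimension at most $m+1$. By comparison of volumes, there are at most $N=N(m)$ such centres.

Draw independent $\xi_i$ uniform on $[0,1]$, and set

$$S_i=\xi_i-d(\theta,\theta_i),\qquad D_i=\max_kS_k-S_i .$$

The *leader* is the almost surely unique index with $D_i=0$. Order the $D_i$ as $D_{(0)}\le D_{(1)}\le\cdots$, with missing values equal to $\infty$, and let $r=\min(1/4,D_{(j+1)})$.

The leader's score is at least $-1$, so $D_i\le1$ implies $d(\theta,\theta_i)\le3$. We have

$$\Pr[r\le s]\le Cs^{j+1},\qquad\Pr[D_{(1)}\ge1/2]\ge4^{-N}.\tag{6}$$

For the first bound we may assume $s<1/4$. The event then requires $j+1$ nearby centres to have scores within $s$ below that of another, and there are at most $N^{j+2}$ choices of these centres. For the second, it suffices that the nearest centre has $\xi_i\ge3/4$ and all others within distance $3$ have $\xi_i\le1/4$.

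**Test functions.** Let $\kappa=3+2\sqrt m$. For each $i$, take a $1/(4\kappa)$-net $\mathcal N_i$ of the unit sphere of $\|\cdot\|_{\theta_i}$, with $|\mathcal N_i|\le C$.

For $f\in\mathcal N_i$, one of the nonnegative affine functions $g_i\pm f$ has minimum zero, attained at an extreme point. After changing the sign of $f$ if needed, there is thus $a_f\in\mathcal A$ with $f(a_f)=g_i(a_f)$. Every unit function $f'$ remains within $1/(4\kappa)$ of $\pm f$ for some $f\in\mathcal N_i$, which we call its *match*. Draw each $f_i$ uniformly from $\mathcal N_i$, independently of everything else.

The norms at $\theta$ and at its leader differ by a factor of at most $e^3$. It is therefore enough to verify (S3) in the leader's norm.

**The case $j=0$.** Let $a_i=a_{f_i}$ with probability $1/g_i(a_{f_i})$, and otherwise let $a_i$ be optimal for $\theta_i$. Let $a(\theta)=a_i$, where $i$ is the leader.

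Then $\mathbb Eg_i(a_i)\le2$, which gives (S1). The leaders at $\theta$ and $\theta'$ differ only if $D_{(1)}\le2d(\theta,\theta')$, so (6) gives (S2). If $f$ is the match of a unit function $f'$, then $|f'(a_f)|\ge\frac34g_i(a_f)$. Hence $\mathbb Ef'(a_i)^2\ge9/(16|\mathcal N_i|)$, which gives (S3).

**The cases $j=1,2$.** Put $C_1=e^3(3e^3+2\sqrt m)$, $M=2\kappa$ and $L=Me^4C_1$. Define

$$z_i=(1-D_i/r)_+,\qquad t_i=\min\Big\{1,\ \big(4(S_i-\max_{k\ne i}S_k)-1\big)_+\Big\},$$

with $t_i=1$ if there is only one centre. With one independent $v$ uniform on $[-1,1]^m$, let $x(\theta)$ maximize over $P$

$$v\cdot x-\sum_{i:z_i>0}\chi\big((L+1)z_i-L+g_i(x)\big)-\sum_{i:t_i>0}\chi\big((L+M)t_i-L-Mf_i(x)\big).\tag{7}$$

The leader's term in the first sum is $g_i(x)+\frac12$, which is affine. That sum has at most $j$ other terms. If some $t_i>0$, then $i$ is the leader and $D_{(1)}>1/4$, so each sum has exactly one term. In both cases, Lemma 2(b) puts $x(\theta)$ in a face of dimension at most $j$.

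Obtain $a(\theta)$ from $x(\theta)$ by Lemma 1(a). This preserves the expected gap and the image under $B$, and by Jensen's inequality it does not decrease $\mathbb Ef^2$. It remains to verify (S1)–(S3) for $x=x(\theta)$. Let $i$ be the leader.

*Property (S1).* Suppose first that $t_i=0$. By Lemma 2(c), $x$ maximizes $v\cdot x-\sum_kw_kg_k(x)$, where there are at most three terms, $w_k\in[0,1]$ and $w_i=1$. At an optimal action for $\theta$, each of these $g_k$ is at most $e^3$. Comparison with that action gives $g_i(x)\le3e^3+2\sqrt m$.

Suppose next that $t_i>0$. On the segment from an optimal action for $\theta_i$ to $a_{f_i}$, we have $g_i-f_i\le2$. The segment thus contains a point with $g_i\le3$ and $f_i\ge1$: take $a_{f_i}$ if $g_i(a_{f_i})\le3$, and otherwise take the point where $g_i=3$. The last term of (7) vanishes at this point, so comparison gives

$$g_i(x)+\chi\big((L+M)t_i-L-Mf_i(x)\big)\le\kappa.\tag{8}$$

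In either case $g_\theta(x)\le C_1$, which proves (S1).

*Property (S3).* If $D_{(1)}\ge1/2$, then $t_i=1$, and (8) gives $g_i(x)\le\kappa$ and $f_i(x)\ge1/2$. If in addition $f_i$ is the match of a unit function $f'$, then $|f'(x)|\ge1/4$. By (6) and independence, both conditions hold with probability at least $c$.

*Property (S2).* We may assume $d=d(\theta,\theta')\le1$. Consider a term that is present in (7) for $\theta'$ but absent for $\theta$. Its index $k$ satisfies $d(\theta,\theta_k)\le4$, so $g_k(x)\le L$ and $M|f_k(x)|\le L$.

Add this term to the objective for $\theta$, with $z_k=0$ or $t_k=0$ as appropriate. The new penalty is nonnegative and vanishes at $x$, so $x$ remains the maximizer. Do this for every such term, and likewise with $\theta$ and $\theta'$ exchanged. The two objectives now have the form (4) with the same functions $\ell_k$, at most eight penalty terms, and offsets $y$ and $y'$.

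From $\theta$ to $\theta'$, each score changes by at most $d$. Hence $D_k$ and $r$ change by at most $2d$, and $t_k$ changes by at most $8d$. Writing $z_k=1-\min(D_k,r)/r$ shows that $z_k$ changes by at most $4d/r$, with $r$ evaluated at $\theta$. Thus $|y-y'|\le Cd/r$.

Apply Lemma 2(a) conditionally on the $\xi_k$ and $f_k$, and then use (6):

$$\mathbb E|x(\theta)-x(\theta')|^2\le C\,\mathbb E\min\Big(1,\frac{d^2}{r^2}\Big)\le Cd^2+Cd^{j+1}\int_{d^2}^1s^{-(j+1)/2}\,ds\le C\omega_j(d).\qquad∎$$

*Proof of Theorem 3.* We first relate estimation error to $d$. Let $f(x)=(\theta'-\theta)\cdot x/\varepsilon$ and suppose $\beta=\|f\|_\theta\le1/4$. Then

$$g_{\theta'}-g_\theta=\max_P(f-g_\theta+1)-f.$$

The maximum lies in $[-\beta,\beta]$, because $g_\theta$ has minimum $1$. So $|g_{\theta'}-g_\theta|\le2\beta g_\theta$, and

$$d(\theta,\theta')\le4\beta.\tag{9}$$

Now let $\theta$ be the true mean. Given the past, the actions of step $n$ are fixed, and the noise terms $\pi_t\cdot(X_t-\theta)$ are independent and $1$-sub-Gaussian. Let $W_n$ be the norm of the projection of this noise vector onto the column space of the design matrix. That space has dimension at most $m$, so

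$$\mathbb EW_n^2\le m,\qquad\Pr[W_n>s]\le2me^{-s^2/(2m)}.$$

The least-squares fit is a projection onto a convex subset of the column space that contains the true mean vector. Since projections are nonexpansive,

$$\sum_{t\in\text{step }n}\big((\tilde\theta-\theta)\cdot\pi_t\big)^2\le W_n^2.\tag{10}$$

Let $\mathcal E$ be the event that $W_n+1\le c_1\sqrt\Lambda$ in every completed step, where $c_1=c_1(m)$ is chosen below. For large $C_0$ we have $\Pr[\mathcal E^c]\le1/T$. We claim that on $\mathcal E$, for $n\ge1$,

$$\beta_n:=\max_{x\in P}\frac{|(\hat\theta_n-\theta)\cdot x|}{\varepsilon_n+\Gamma_\theta(x)}\le\frac{C_2(W_{n-1}+1)}{\sqrt\Lambda}\le\frac14.\tag{11}$$

We argue by induction, with norms and distances at step $n$ taken at accuracy $\varepsilon_n$. At step $n$ we have $\|\cdot\|_{\hat\theta_n}\ge e^{-1}\|\cdot\|_\theta$. For $n=0$ this holds because $g_{\hat\theta_0}\equiv1$. For $n\ge1$ it follows from (9) and (11).

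Apply the third conclusion of Lemma 3 to $f(x)=(\tilde\theta-\theta)\cdot x/\varepsilon_n$. With (10), it gives $\|f\|_\theta\le CW_n/\sqrt\Lambda$. Passing from $\varepsilon_n$ to $\varepsilon_{n+1}$ costs a factor of at most $\sqrt2$, and by (5), rounding to $\mathcal Q$ adds at most $\Lambda^{-1/2}$. This proves (11) at step $n+1$, with $C_2$ independent of $n$ and $c_1=1/(4C_2)$.

*Gaps.* Step $0$ costs at most $2\Lambda$. On $\mathcal E$ we have $\Gamma_\theta\le e(\varepsilon_n+\Gamma_{\hat\theta_n})$ for $n\ge1$, so step $n$ costs at most $Cu_n\varepsilon_n$ by Lemma 3. The event $\mathcal E^c$ contributes at most $2$. Now use (5).

*Decision variance.* Step $0$ is deterministic. Let $\theta^\circ\in\mathcal Q$ be nearest to $\theta$. The vector $Ba_{n,s}(\theta^\circ)$ is not random, so the decision variance of step $n$ is at most

$$\mathbb E\sum_s|Ba_{n,s}(\hat\theta_n)-Ba_{n,s}(\theta^\circ)|^2.\tag{12}$$

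On $\mathcal E$, relations (5), (9) and (11) give $d(\hat\theta_n,\theta^\circ)\le C(W_{n-1}+1)/\sqrt\Lambda$. Each $\omega_j$ is increasing, and $\omega_j(\lambda d)\le\lambda^2\omega_j(d)$ for $\lambda\ge1$. By Lemma 3, (12) is therefore at most

$$C\big(u_n\omega_j(\Lambda^{-1/2})+\log T\big)+4u_n/T .$$

Summing over the steps finishes the proof. ∎

## Appendix D

*Proof of Lemma 5.* Write $\vartheta=\theta/\varepsilon$, and fix an integer $J\ge1$ with $2^J\ge1/\varepsilon$. Draw $\sigma$ uniformly from $[0,2^J)^m$.

For $0\le k<J$, partition $\mathbb R^m$ into half-open cubes with vertices in $\sigma+2^k\mathbb Z^m$. Let $c_k(\vartheta)$ be the centre of the cube containing $\vartheta$, and let $\delta_k(\vartheta)$ be the distance from $\vartheta$ to the union of the grid hyperplanes. Then

$$\Pr[\delta_k(\vartheta)\le s]\le2ms\,2^{-k}.\tag{13}$$

Set $c_J=0$. Draw independent $v_0,\dots,v_J$ uniform on $[-1,1]^m$, and put

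$$p_k=c_k(\vartheta)+\sum_{i\le k}2^iv_i,\qquad0\le k\le J.$$

Then $|p_k-\vartheta|\le3\sqrt m\,2^k$, and $|p_{k+1}-p_k|\le L2^k$ with $L=9\sqrt m$.

**Paths.** For $0\le k<J$ and $s\in[0,1]$, let $\gamma_\vartheta(k+s)$ maximize over $P$

$$2^{-k}p_k\cdot x-\chi\big((2L+1)s-L+2^{-k}(p_k-p_{k+1})\cdot x\big).$$

At $s=0$ this is the maximizer of $p_k\cdot x$. At $s=1$ it is the maximizer of $p_{k+1}\cdot x$. The definitions therefore agree at the integers.

The vector $v_k$ enters this objective only through the term $v_k\cdot x$. So Lemma 2 applies conditionally on all the other variables, and it has three consequences for each $h\in[0,J]$.

First, $\gamma_\vartheta(h)$ almost surely lies in a face of dimension at most one.

Second, $\gamma_\vartheta(k+s)$ maximizes $p\cdot x$ for some $p\in[p_k,p_{k+1}]$. Hence

$$\Gamma_\theta(\gamma_\vartheta(h))\le12\sqrt m\,2^h\varepsilon.\tag{14}$$

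Third, Lemma 2(a) and the triangle inequality in $L^2$ give

$$\mathbb E\big[|\gamma_\vartheta(h)-\gamma_\vartheta(h')|^2\,\big|\,\sigma\big]^{1/2}\le C|h-h'|.\tag{15}$$

**Heights.** Let $b_k=2^{-k/2}$, and define

$$H(\vartheta)=\max_{0\le k<J}\,(k+1)\big(1-\delta_k(\vartheta)/b_k\big)_+,\qquad x(\theta)=\gamma_\vartheta(H(\vartheta)).$$

The height $H$ depends on $\sigma$ but not on the $v_i$. Obtain $a(\theta)$ from $x(\theta)$ by Lemma 1(a). As before, it suffices to verify (S1) and (S2) for $x(\theta)$.

*Property (S1).* By (13),

$$\mathbb E\,2^{H}\le1+\sum_k2^{k+1}\Pr[\delta_k<b_k]\le1+4m\sum_k2^{-k/2}\le C.$$

Together with (14), this gives (S1).

*Property (S2).* Let $\eta=|\vartheta-\vartheta'|$, $H=H(\vartheta)$ and $H'=H(\vartheta')$. Put

$$Z_k=(k+1)\min(1,\eta/b_k)\,\mathbb I[\delta_k(\vartheta)\le b_k+\eta],\qquad Z=\max_kZ_k .$$

Each $\delta_k$ is $1$-Lipschitz, so $|H-H'|\le Z$.

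We claim that the two paths meet at some height $h$, determined by $\sigma$, with $|h-H|\le Z$. If $\vartheta$ and $\vartheta'$ share all their cubes, the paths coincide and we take $h=H$. Otherwise, let $k$ be the highest level at which the cubes differ. The paths then agree on $[k+1,J]$. Also $\delta_k(\vartheta)\le\eta$, which implies $H\ge k+1-Z_k$. So $h=\max(H,k+1)$ has the required property.

Since $|h-H'|\le2Z$, applying (15) to both paths gives $\mathbb E|x(\theta)-x(\theta')|^2\le C\,\mathbb EZ^2$.

Finally, $\min(1,\eta^2/b^2)(b+\eta)\le2\eta^2/b$ for all $b>0$. By (13),

$$\mathbb EZ^2\le\sum_k\mathbb EZ_k^2\le4m\eta^2\sum_{k\ge0}(k+1)^22^{-k/2}\le C\eta^2 .\qquad∎$$

*Proof of Theorem 4.* Step $0$ is deterministic and has total gap at most $2\Lambda$. For $n\ge1$, the assumption on the estimator and (5) give

$$\mathbb E|\hat\theta_n-\theta|^2+\mathbb E|\hat\theta_n-\theta^\circ|^2\le C\varepsilon_n^2/\Lambda,$$

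where $\theta^\circ\in\mathcal Q$ is nearest to $\theta$. Since $\Gamma_\theta\le\Gamma_{\hat\theta_n}+2|\hat\theta_n-\theta|$, Lemma 3 bounds the expected gap of step $n$ by $Cu_n\varepsilon_n$.

By (12) and Lemma 3, the decision variance of step $n$ is at most $C(u_n\mathbb E\Delta(\hat\theta_n,\theta^\circ)+\log T)$. In case (i), $\mathbb E\Delta\le C/\Lambda$. In case (ii), $\Delta\le2|\hat\theta_n-\theta^\circ|/\varepsilon_n$, so $\mathbb E\Delta\le C/\sqrt\Lambda$. Sum over the steps using (5). In case (ii), the term $\log^2T$ is absorbed because $T/\sqrt\Lambda\ge\sqrt T$. ∎
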